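# The best basis for thresholding piecewise polynomials, and the exact price of independence

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the recovery, from Gaussian white noise, of a random piecewise polynomial of degree $m$. Its $m$th derivative jumps at uniformly distributed points, by independent amounts with mean 0, finite variance and a bounded density. For every $m$ we find the smallest ideal thresholding risk over all orthonormal bases and Parseval frames, including its asymptotic constant. Alpert's multiwavelets attain it. We then show that the posterior median of Abramovich, Sapatinas and Silverman, computed in that basis with $\alpha=2m+1$ and $\beta=1$, is asymptotically the best term-by-term estimator in any fixed orthonormal basis, when risk is averaged over the logarithm of the sample size. Its averaged risk is $(2m+3)/(2m+1)$ times the ideal. A keep-or-kill rule that uses dependence between levels removes this factor, and no keep-or-kill rule does asymptotically better. The lower bounds rest on a rank inequality for interlaced lattices.

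*Keywords*: Bayes model; Best basis; Multiwavelets; Non-linear approximation; Piecewise polynomials; Thresholding

## 1. Introduction

Suppose that we observe
$$
\mathrm dY(t)=g(t)\,\mathrm dt+n^{-1/2}\,\mathrm dW(t),\qquad 0\le t\le 1, \tag{1}
$$
where $W$ is a standard Brownian motion. This is the white noise version of regression with $n$ observations.

Abramovich *et al.* (1998) gave the wavelet coefficients of $g$ independent spike-and-slab priors, with variance proportional to $2^{-\alpha j}$ and slab probability proportional to $2^{-\beta j}$ at level $j$. They showed that the posterior median is a thresholding rule. To interpret the hyperparameters they considered a piecewise polynomial with random jumps in its $m$th derivative, whose coefficients behave as if $\alpha=2m+1$ and $\beta=1$. They noted that these coefficients are not independent, and they proposed the effect of dependence as a subject for research.

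Their example raises two questions. Is there an orthonormal basis, of any kind, in which such functions are sparser than in a wavelet basis? And how much is lost by treating the coefficients as independent? We answer both for every degree $m$, with exact asymptotic constants.

The classical justification of wavelet bases is a worst case one and concerns exponents (Donoho, 1993). For random piecewise smooth functions, Cohen and d'Ales (1997) compared wavelet with Fourier approximation. Fageot *et al.* (2017) and Aziznejad and Fageot (2020) obtained wavelet approximation rates for Lévy and compound Poisson models. Pad and Unser (2015) proved that wavelets outperform the cosine transform for non-Gaussian stable autoregressions, but their comparison with all bases was numerical. Saito (2003) found the sparsest basis for a process consisting of one spike. The closest result known to us is that of Cheon and Shader (2000), who showed that matrices of Haar type are the sparsest orthogonal matrices having a row without zeros. It is a finite dimensional relative of our case $m=0$ and counts exact zeros. We must deal with several vanishing moments, and with coefficients that are small but not 0.

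Section 2 describes the prior, the multiwavelets and the estimators. Section 3 identifies the sparsest basis. Section 4 gives the optimal risks with and without dependence. Section 5 discusses the scope of the results, and Appendix A contains the proofs.

## 2. Prior, bases and estimators

### 2.1. The piecewise polynomial prior

Fix an integer $m\ge0$ and put
$$
r=m+1,\qquad b=2m+1,\qquad \kappa_s(t)=\frac{(t-s)^m}{m!}\,\mathbf 1(t\ge s).
$$
Throughout,
$$
g=g_0+\sum_{i=1}^N\xi_i\kappa_{t_i}. \tag{2}
$$
All the following ingredients are independent:

(a) $N$ has mean $\mu$, with $0<\mu<\infty$;

(b) the knots $t_i$ are uniform on $[0,1]$;

(c) the jumps $\xi_i$ are identically distributed, with mean 0, finite variance and a bounded density;

(d) $g_0$ is a polynomial of degree at most $m$, with $E\|g_0\|^2<\infty$.

Norms and inner products of functions are those of real $L^2[0,1]$. We write $\ell=\log n$ and $J=(\log_2n)/b$. Constants $C$ and $c$, and $o(1)$ terms, may depend on $m$, the prior and the hyperparameters. In lower bounds they never depend on the basis.

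A *Parseval frame* is a sequence $(e_k)$ with $\sum_k\langle f,e_k\rangle^2=\|f\|^2$ for all $f$. Orthonormal bases are examples, and always $\|e_k\|\le1$. We put
$$
\theta_k=\langle g,e_k\rangle,\qquad \Psi_k(s)=\langle\kappa_s,e_k\rangle,
$$
so that $\Psi_k^{(r)}=(-1)^re_k$.

### 2.2. Multiwavelets

Consider the functions that are polynomials of degree at most $m$ on each half of $[0,1]$ and are orthogonal to all polynomials of degree at most $m$. Let $\psi^1,\dots,\psi^r$ be an orthonormal basis of this space. For a dyadic interval $I$ of level $j\ge0$, that is of length $2^{-j}$, let $\psi_{I,q}$ be the normalized copy of $\psi^q$ on $I$. With $r$ orthonormal polynomials as scaling functions, these form the basis of Alpert (1993). For $m=0$ it is the Haar basis.

Write $w_{I,q}=\langle g,\psi_{I,q}\rangle$ and $\Psi^q(s)=\langle\kappa_s,\psi^q\rangle$. A knot outside $I$ contributes nothing to $w_{I,q}$. A knot at relative position $U$ in $I$ contributes $2^{-bj/2}\xi_i\Psi^q(U)$. Hence at most $rN$ coefficients on each level are non-zero, and
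$$
\sum_{|I|=2^{-j}}\sum_qE w_{I,q}^2\le C2^{-bj}. \tag{3}
$$

The function $\psi^q$ cannot vanish on one half of $[0,1]$, since it would then be orthogonal to itself. So $\Psi^q$ is a non-zero polynomial of degree at most $b$ on each half, and $|\Psi^q|^{-a}$ is integrable for $a=1/(2b)$. Let $I$ be the interval of level $j$ that contains $t_i$, where $i\le N$. Conditioning on everything except $\xi_i$ gives
$$
P(|w_{I,q}|\le u2^{-bj/2}\mid N)\le E\min\{1,Cu/|\Psi^q(U)|\}\le Cu^a,\qquad u>0. \tag{4}
$$

### 2.3. Thresholding rules

In an orthonormal basis, model (1) reads $Y_k=\theta_k+n^{-1/2}z_k$, with independent standard normal $z_k$. The risk of an estimator is $R(n)=E\|\hat g-g\|^2$, averaged over both noise and prior.

An estimator is *term by term* if $\hat\theta_k$ is a function of $Y_k$ alone. This function may depend on $k$, $n$ and the prior. An estimator is *keep or kill* if $\hat\theta_k\in\{0,Y_k\}$, where the choice may depend on all the data.

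Abramovich *et al.* (1998) gave a coefficient at level $j$ the prior $\pi_jN(0,\tau_j^2)+(1-\pi_j)\delta_0$. We use the hyperparameters that they associated with piecewise polynomials,
$$
\tau_j^2=C_12^{-(2m+1)j},\qquad \pi_j=\min(1,C_22^{-j}), \tag{5}
$$
with any fixed $C_1,C_2>0$. Put $v=n\tau_j^2$, $\bar v=v/(1+v)$ and $\pi=\pi_j$. Their posterior median is $n^{-1/2}d(n^{1/2}Y_k)$, where
$$
d(y)=\operatorname{sgn}(y)\max\left[0,\ \bar v|y|-\bar v^{1/2}\Phi^{-1}\left\{\frac{1+\min(\omega,1)}2\right\}\right],\qquad
\omega=\frac{1-\pi}{\pi}(1+v)^{1/2}e^{-\bar vy^2/2}. \tag{6}
$$
The scaling coefficients are estimated by their observed values.

## 3. The sparsest basis

For $\epsilon>0$ define
$$
S_k(\epsilon)=\{s\in[0,1]:|\Psi_k(s)|>\epsilon\},\qquad
p_k(\epsilon)=\int_0^1\min\{\Psi_k(s)^2/\epsilon^2,1\}\,\mathrm ds .
$$
The Lebesgue measure $|S_k(\epsilon)|$ is the chance that a unit jump at a uniform knot makes coefficient $k$ significant. It is at most $p_k(\epsilon)$.

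Our basic result says that every frame spends at least $r$ significant coefficients per octave of resolution. No localization or multiscale structure is assumed.

*Proposition 1.* Let $(e_k)$ be a Parseval frame and let $\mathcal E$ be a set of at most $D$ indices, where $D\ge1$. Put
$$
Q=\log_2\{1/(D\epsilon^{2/b})\},
$$
and suppose that $\sum_{k\notin\mathcal E}p_k(\epsilon)\le Q^4$. If $Q\ge Q_0$ then
$$
\sum_{k\notin\mathcal E}|S_k(\epsilon)|\ge rQ\,(1-C/\log Q).
$$
Here $Q_0$ and $C$ depend only on $m$.

The idea of the proof is as follows. Place small clusters of knots on a randomly shifted lattice of spacing $h$, and colour the clusters alternately. The matrix of inner products $\langle\kappa_s,\kappa_t\rangle$ between the two colours has rank about $r/h$. Thus about $r/h$ of the $\Psi_k$ must be significant on both colours. On the other hand, the probability that a set $T$ meets both colours has integral over $h$ at most $|T|\log2$, whatever the shape of $T$. Integrating over $h$ gives the proposition.

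Counting what must pass between two interleaved sets is an idea from lower bounds for data structures (Wilber, 1989; Pătraşcu and Demaine, 2006). Here the clusters produce the factor $r$, and the lattice average produces the exact constant.

The ideal risk of Donoho and Johnstone (1994) is $\sum_kE\min(\theta_k^2,1/n)$. We shall compare it with
$$
R^*(n)=\mu\,\frac{m+1}{2m+1}\,\frac{\log_2n}{n}=\frac{\mu rJ}{n}.
$$

*Theorem 1.* Under prior (2), as $n\to\infty$,
$$
\inf_{(e_k)}\ \sum_kE\min(\theta_k^2,1/n)\sim R^*(n).
$$
The infimum is over all Parseval frames, which may depend on $n$ and on the prior. The ideal risk of Alpert's basis is asymptotic to $R^*(n)$.

*Remark 1.* Daubechies's wavelets with $m+1$ vanishing moments have support of length $2m+1$ (Daubechies, 1992). A knot therefore meets $2m+1$ supports on each level, against $m+1$ in Alpert's basis. Theorem 1 shows that no other construction can improve on the latter count.

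There is also a consequence for non-linear approximation.

*Corollary 1.* Let $\sigma_M(s)$ be the error of the best $M$-term approximation to $\kappa_s$ in an orthonormal basis. As $M\to\infty$, the infimum of $\int_0^1\sigma_M(s)^2\,\mathrm ds$ over all orthonormal bases is
$$
2^{-\{1+o(1)\}M(2m+1)/(m+1)},
$$
and Alpert's basis attains this rate.

## 4. Thresholding with and without dependence

### 4.1. Independent priors

For term-by-term estimators we use the accumulated risk $\int_1^nR(\gamma)\,\mathrm d\gamma$, where $R(\gamma)$ is the risk at sample size $\gamma$. Up to the factor $\log n$, this is the average of $\gamma R(\gamma)$ over $\log\gamma$. It averages out oscillations caused by the dyadic levels. The basis is held fixed as $\gamma$ varies.

*Theorem 2.* Assume prior (2).

(a) For every orthonormal basis and every family of term-by-term estimators in that basis,
$$
\int_1^nR(\gamma)\,\mathrm d\gamma\ \ge\ \{1-o(1)\}\,\frac{2m+3}{2m+1}\int_1^nR^*(\gamma)\,\mathrm d\gamma .
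$$

(b) The posterior median (6), applied in Alpert's basis with hyperparameters (5), attains this bound asymptotically.

*Remark 2.* The rule in part (b) uses neither $\mu$ nor the distribution of the jumps. Its competitors in part (a) may use both, together with the exact marginal distribution of each coefficient. So the normal slab, the median and the multiwavelet basis cost nothing to first order.

### 4.2. Dependence between levels

Dependence between a coefficient and its descendants has been modelled by Crouse *et al.* (1998), among others. For prior (2) a simple use of it is enough.

Let $J_0$ and $J_1$ be the largest integers with $n2^{-bJ_0}\ge\ell^{5/4}$ and $n2^{-bJ_1}\ge\ell^{1/2}$. Call an observed multiwavelet coefficient *large* if its modulus exceeds $8(\ell/n)^{1/2}$. The *descendant rule* keeps

(a) the scaling coefficients,

(b) the large coefficients at levels $j\le J_1$, and

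(c) at levels $J_0<j\le J_1$, all coefficients below an interval of level $J_0$ that has a large coefficient.

It sets the others to 0.

*Theorem 3.* Assume prior (2). Every keep-or-kill estimator in every orthonormal basis, which may depend on $n$, has $R(n)\ge\{1-o(1)\}R^*(n)$. The descendant rule has $R(n)\sim R^*(n)$.

The best accumulated risks of the two classes of estimators are therefore in the limiting ratio $(2m+3)/(2m+1)$. Table 1 gives the first few cases.

**Table 1.** Optimal constants multiplying $\mu\log_2(n)/n$

| $m$ | Ideal, and keep or kill | Term by term (averaged) | Ratio |
|---|---|---|---|
| 0 | 1 | 3 | 3 |
| 1 | 2/3 | 10/9 | 5/3 |
| 2 | 3/5 | 21/25 | 7/5 |
| 3 | 4/7 | 36/49 | 9/7 |

## 5. Concluding remarks

The correspondence $\alpha=2m+1$, $\beta=1$ was introduced as an aid to intuition. Theorem 2 turns it into an exact optimality property. The proof also shows where the price of independence arises. Each non-zero coefficient at level $j$ must be detected on its own, which adds about $2j\log2$ to the accumulated risk.

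The results are first-order asymptotics, and the error term in proposition 1 decreases slowly. The lower bounds do not cover estimators that choose the basis from the data or fit the knots directly. A rule whose hyperparameters are estimated from all the data is not term by term in our sense. We have not determined the best term-by-term risk when the basis is tuned to a single noise level, nor the constants when several derivatives jump at the same knot.

## Appendix A: Theoretical details

### A.1. Interlaced lattices

Let $u$ be uniform on $[0,2h)$ and put $x_i=u+ih$ for $i\in\mathbb Z$. For a bounded Borel set $T$, let $P_T(h)$ be the probability that $T$ contains both a point $x_i$ with $i$ even and one with $i$ odd.

*Lemma 1.* For every $h_0>0$,
$$
\int_0^\infty P_T(h)\,\mathrm dh\le|T|\log2,\qquad
\int_{h_0}^\infty P_T(h)\,\mathrm dh\le\frac{|T|^2}{2h_0}.
$$

*Proof.* Let $F(h)$ be the probability that $T$ meets a uniformly shifted lattice of spacing $h$. Then $F(h)\le|T|/h$. By inclusion and exclusion, $P_T(h)=2F(2h)-F(h)$. Hence, for $0<h_1<h_2$,
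$$
\int_{h_1}^{h_2}P_T=\int_{h_2}^{2h_2}F-\int_{h_1}^{2h_1}F\le|T|\log2 .
$$

For the second bound put $G(x)=|T\cap(T-x)|$, so that $\int_0^\infty G=|T|^2/2$. Bounding $P_T(h)$ by the expected number of pairs of opposite parity in $T$ gives $P_T(h)\le h^{-1}\sum_{i\ge1}G(ih)$. Therefore
$$
\int_{h_0}^\infty P_T\le\int_0^\infty\frac{G(x)}x\,\#\{i\ge1:ih_0\le x\}\,\mathrm dx\le\frac{|T|^2}{2h_0}. \qquad\square
$$

### A.2. Proof of proposition 1

Here constants depend only on $m$, and $Q$ is large. Write $p_k=p_k(\epsilon)$, $S_k=S_k(\epsilon)$ and $L=\lceil Q^{1/3}\rceil$. Consider the scales $H=2^{-iL}/D$, $i\ge1$, that satisfy
$$
H^{b/2}\ge2^{Q^{2/3}}\epsilon. \tag{7}
$$
There are at least $(Q-2Q^{2/3})/L-1$ of them.

Fix one such $H$. Call $k$ *coarse* if $k\in\mathcal E$ or $p_k>H$. There are at most $2Q^4/H$ coarse indices. Divide the others into the *band* $\mathcal B$, where $p_k>2^{-L}H$, and the *fine* indices, where $p_k\le2^{-L}H$. The bands for different $H$ are disjoint, so it suffices to prove that
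$$
\sum_{k\in\mathcal B}|S_k|\ge rL(1-C/\log Q). \tag{8}
$$

*Step 1: regularity.* If $k$ is not coarse then
$$
|\Psi_k|\le CH^{b/2},\qquad
|\Psi_k(s)-\Psi_k(t)|\le CH^{b/2}(|s-t|/H)^{1/2}\quad\text{for }|s-t|\le H. \tag{9}
$$
To see this, take a subinterval of $[0,1]$ of length $2H$. Since $\|\Psi_k^{(r)}\|\le1$, the Cauchy–Schwarz inequality shows that the difference between $\Psi_k$ and its Taylor polynomial of degree $m$ satisfies both bounds there.

Since $|S_k|\le H$, we have $|\Psi_k|\le\epsilon\le H^{b/2}$ on at least half of the subinterval. The Taylor polynomial is thus bounded by $CH^{b/2}$ on that half. By the Remez and Markov inequalities, it is bounded by $CH^{b/2}$ on the whole subinterval, and its derivative by $CH^{b/2-1}$. This proves (9).

*Step 2: the width of the clusters.* Put $a_0=6b+3$, $M_0=\lfloor\log_{a_0}Q^{1/3}\rfloor$ and $\rho_i=2^{-La_0^i}$. For $0\le i<M_0$ define
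$$
V_{ki}=\{s:\rho_i^{2b+1}<H^{-b/2}|\Psi_k(s)|\le\rho_i^{1/3}\}.
$$
We have $\rho_i^{2b+1}=\rho_{i+1}^{1/3}\ge2^{-Q^{2/3}}$. By (7), the $V_{ki}$ are therefore disjoint subsets of $S_k$. Choose $i$ with
$$
\sum_{k\in\mathcal B}|V_{ki}|\le M_0^{-1}\sum_{k\in\mathcal B}|S_k|.
$$
Set $\rho=\rho_i$, $\delta=\rho H$ and $\vartheta=\rho^{2b+1}H^{b/2}$. Then $\rho\le2^{-L}$ and $\vartheta\ge\epsilon$.

For $x\in[0,1-b\delta]$, the *cluster* at $x$ consists of the $2r$ points $x,x+\delta,\dots,x+b\delta$. For $k$ not coarse, let $T_k$ be the set of $x$ whose cluster contains a point where $|\Psi_k|>\vartheta$. Clearly $|T_k|\le2rp_k$.

If $x\in T_k$ and its cluster misses $V_{ki}$, then (9) gives
$$
|\Psi_k(x)|>(\rho^{1/3}-C\rho^{1/2})H^{b/2}\ge\epsilon .
$$
Hence $|T_k|\le|S_k|+2r|V_{ki}|$, and
$$
\sum_{k\in\mathcal B}|T_k|\le(1+2r/M_0)\sum_{k\in\mathcal B}|S_k|. \tag{10}
$$

*Step 3: an identity matrix.* Let $h_-=Q^52^{-L}H$ and $h_+=Q^{-5}H$, and take $h\in[h_-,h_+]$. Place a cluster at each lattice point $x_i\in[0,1-b\delta]$. Since $b\delta<h$, each cluster lies to the left of the next.

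Let $\mathcal Y$ be the union of the even clusters. Let $\mathcal X$ be the union of those odd clusters that have both neighbours. Then $\#\mathcal X\ge r/h-5r$.

By the Parseval property,
$$
K(s,t):=\langle\kappa_s,\kappa_t\rangle=\sum_k\Psi_k(s)\Psi_k(t).
$$
For fixed $s$, the function $K(s,\cdot)$ is a polynomial of degree at most $b$ on each side of $s$. The right-hand polynomial minus the left-hand one is
$$
-\frac1{(m!)^2}\int_s^t(x-s)^m(x-t)^m\,\mathrm dx=c_m(t-s)^b,\qquad c_m=\frac{(-1)^r}{b!}. \tag{11}
$$

Take a cluster $\mathcal C\subset\mathcal X$ and a function $f$ on $\mathcal Y$. Let $f_-$ and $f_+$ be the polynomials of degree at most $b$ that interpolate $f$ on the left and right neighbours of $\mathcal C$. The polynomials $(t-s)^b$, $s\in\mathcal C$, form a basis for those of degree at most $b$. We may therefore define linear functionals $\Lambda_s$ by
$$
f_+(t)-f_-(t)=\sum_{s\in\mathcal C}\Lambda_s(f)\,c_m(t-s)^b .
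$$
Each $\Lambda_s(f)$ combines $4r$ values of $f$, with coefficients at most $C\rho^{-2b}H^{-b}$ in modulus. Indeed, when lengths are measured in units of $H$, the interpolation and the change of basis each invert a Vandermonde system with spacing $\rho$, and each costs a factor of at most $C\rho^{-b}$.

Let $s'\in\mathcal X$ and $f=K(s',\cdot)$. If $s'\notin\mathcal C$, both neighbours of $\mathcal C$ lie on the same side of $s'$, so $f_+=f_-$. If $s'\in\mathcal C$, equation (11) applies. In both cases $\Lambda_s(f)=\mathbf 1(s=s')$.

Define the vectors
$$
\mathbf a_k=(\Psi_k(s))_{s\in\mathcal X},\qquad
\mathbf a_k'=(\Psi_k(t))_{t\in\mathcal Y},\qquad
\mathbf b_k=(\Lambda_s(\Psi_k))_{s\in\mathcal X}.
$$
With $|\cdot|$ denoting Euclidean length, we have shown that
$$
\sum_k\mathbf a_k\mathbf b_k^{\mathrm T}=\mathbf I_{\mathcal X},\qquad
|\mathbf b_k|\le C\rho^{-2b}H^{-b}|\mathbf a_k'|. \tag{12}
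$$

*Step 4: the rank inequality.* Let $\mathcal K$ consist of the coarse indices, together with those $k$ for which $T_k$ contains lattice points of both parities. We claim that
$$
\#\mathcal X\le\#\mathcal K+\sum_{k\notin\mathcal K}|\mathbf a_k|\,|\mathbf b_k|. \tag{13}
$$
The matrix $\sum_{k\in\mathcal K}\mathbf a_k\mathbf b_k^{\mathrm T}$ has a null space of dimension at least $\#\mathcal X-\#\mathcal K$. Multiplying the identity in (12) on the right by the orthogonal projection on this space, and taking traces, gives (13).

For $k\notin\mathcal K$, all entries of $\mathbf a_k$ or all entries of $\mathbf a_k'$ are at most $\vartheta$ in modulus. Summing over indices that are not coarse, and using $\vartheta\ge\epsilon$ and (9), we have
$$
\sum_k\int\Psi_k^2\,\mathbf 1(|\Psi_k|\le\vartheta)\le\vartheta^2Q^4,\qquad
\sum_k\int\Psi_k^2\le CH^bQ^4 .
$$
Also, averaging over the shift of the lattice, $E\sum_{s\in\mathcal X\cup\mathcal Y}f(s)\le(2r/h)\int_0^1f$ for every $f\ge0$. The Cauchy–Schwarz inequality now yields
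$$
E\sum_{k\notin\mathcal K}|\mathbf a_k|\,|\mathbf b_k|
\le\frac Ch\,\rho^{-2b}H^{-b}\,\vartheta H^{b/2}Q^4=\frac{C\rho Q^4}h\le\frac C{Qh}.
$$
The number of coarse indices and the term $5r$ are also at most $C/(Qh)$. Taking expectations in (13), we obtain
$$
\sum_{k\text{ not coarse}}P_{T_k}(h)\ge\frac{r-C/Q}h,\qquad h_-\le h\le h_+ .
$$

*Step 5: integration.* Integrate over $[h_-,h_+]$. Apply the first bound of lemma 1 to the band and the second to the fine indices. This gives
$$
(r-C/Q)(L-10\log_2Q)\log2\le\log2\sum_{k\in\mathcal B}|T_k|+\sum_{k\text{ fine}}\frac{|T_k|^2}{2h_-}.
$$
The last sum is at most $C2^{-L}HQ^4/h_-=C/Q$. Since $M_0\ge c\log Q$, inequality (10) now implies (8). $\square$

### A.3. Proofs of theorem 1 and corollary 1

From now on $\epsilon=n^{-1/2}$ and $p_k=p_k(\epsilon)$, except in the proof of the corollary. We shall twice use the following fact. Since $\{1-E(1-p)^N\}/p\to\mu$ as $p\to0$,
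$$
P(\text{some knot lies in }S)=\{1-o(1)\}\,\mu|S|\quad\text{uniformly for }|S|\le1/\ell. \tag{14}
$$

*Lower bound.* Put $Z_k=E\min(n\theta_k^2,z^2)$, where $z$ is an independent standard normal variable. We prove that, for every Parseval frame,
$$
\sum_kZ_k\ge\{1-o(1)\}\,\mu rJ. \tag{15}
$$
This is enough, because $Z_k\le E\min(n\theta_k^2,1)$ by Jensen's inequality.

On $\{N\ge1\}$, condition on everything in (2) except $\xi_1$. The bounded density implies that $|\theta_k|\ge c|\Psi_k(t_1)|$ with conditional probability at least $\frac12$. Hence $Z_k\ge cp_k$, and we may assume that $\sum_kp_k\le\ell^3$. The set $\mathcal E=\{k:p_k>1/\ell\}$ then has at most $\ell^4$ elements.

For $k\notin\mathcal E$, let $A_k$ be the event that some knot lies in $S_k(\ell^2\epsilon)$. Given $A_k$, the bounded density of the jump at such a knot shows that $n^{1/2}|\theta_k|>\ell$ with probability at least $1-C/\ell$. By (14),
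$$
Z_k\ge\{1-o(1)\}\,\mu|S_k(\ell^2\epsilon)|.
$$
Apply proposition 1 with precision $\ell^2\epsilon$ and $D=\ell^4$. Then $Q=J-O(\log\ell)$, and the hypothesis holds because $p_k(\cdot)$ is non-increasing. This proves (15).

*Upper bound.* In Alpert's basis, the expected number of non-zero coefficients at levels $j\le J$ is at most $\mu r(J+1)$. There are $r$ scaling coefficients. By (3), the remaining levels have expected energy $O(1/n)$. $\square$

*Proof of corollary 1.* Fix $\eta>0$ and put $\epsilon^2=2^{-(1+\eta)bM/r}$. If $\int\sigma_M^2\le\epsilon^2$, then $\sum_kp_k(\epsilon)\le M+1$. Apply proposition 1 with $\mathcal E$ empty, $D=1$ and $Q=(1+\eta)M/r$. It gives $M+1\ge(1+\eta)M\{1-o(1)\}$, which is false for large $M$.

In Alpert's basis, $r(j+1)$ terms reproduce all coefficients of $\kappa_s$ below level $j$. They leave a squared error of at most $C2^{-bj}$. $\square$

### A.4. Proof of theorem 2, part (a)

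For $\theta$ with finite variance, let $\operatorname{mmse}(\gamma)$ be the least mean-square error in estimating $\theta$ from $\gamma^{1/2}\theta+z$. Guo *et al.* (2005) proved that the mutual information satisfies
$$
I(\theta;n^{1/2}\theta+z)=\frac12\int_0^n\operatorname{mmse}(\gamma)\,\mathrm d\gamma. \tag{16}
$$
Put $y_k=n^{1/2}\theta_k+z_k$ and $I_k=I(\theta_k;y_k)$. Every family of term-by-term estimators then has
$$
\int_1^nR(\gamma)\,\mathrm d\gamma\ge2\sum_kI_k-E\|g\|^2. \tag{17}
$$

Conditioning on any of the variables in (2) can only decrease $I_k$, since they affect $y_k$ only through $\theta_k$. In particular we may take $g_0=0$. We shall use the bounds
$$
I(\xi_1;x\xi_1+z)\ge c\min(x^2,1),\qquad I(\xi_1;x\xi_1+z)\ge\log|x|-C. \tag{18}
$$
The first follows from (16), because $\operatorname{mmse}$ is positive and non-increasing. The second holds because the density of $x\xi_1+z$ is at most $C/|x|$.

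The first bound gives $I_k\ge cp_k$, so we may again assume that $\sum_kp_k\le\ell^3$. Define $\mathcal E$ and $A_k$ as in Section A.3, and let $k\notin\mathcal E$. By the chain rule,
$$
I_k=I(\mathbf 1_{A_k};y_k)+I(\theta_k;y_k\mid\mathbf 1_{A_k}).
$$

For the first term, consider the event $B_k=\{|y_k|>\ell\}$. The bounded density gives $P(B_k\mid A_k)\ge1-C/\ell$. Chebyshev's inequality, applied conditionally on the knots, gives $P(n\theta_k^2>1)\le Cp_k$. Hence $P(B_k)\le Cp_k+1/n$. Reducing $y_k$ to the indicator of $B_k$, we obtain
$$
I(\mathbf 1_{A_k};y_k)\ge P(A_k)\left\{(1-C/\ell)\log\frac1{Cp_k+1/n}-\log2\right\}.
$$

For the second term, condition on the knots and on all jumps except that at a knot where $|\Psi_k|$ is largest. By (18),
$$
I(\theta_k;y_k\mid\mathbf 1_{A_k})\ge E\left[\mathbf 1_{A_k}\log\{\max_i|\Psi_k(t_i)|/\epsilon\}\right]-CP(A_k).
$$

Since $p_k\le1/\ell$, the constants are negligible beside $\log\{1/(p_k+1/n)\}$. Using (14), we have, uniformly in $k\notin\mathcal E$,
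$$
I_k\ge\{1-o(1)\}\,\mu\left\{|S_k(\ell^2\epsilon)|\log\frac1{p_k+1/n}+\int_{2\log\ell}^\infty|S_k(e^u\epsilon)|\,\mathrm du\right\}. \tag{19}
$$

Fix a small $\eta>0$. For $\eta J\le x\le(1-\eta)J$, at most $2^{x+1}\ell^3$ indices have $p_k>2^{-x-1}$. For large $n$ the other indices lie outside $\mathcal E$ and satisfy $p_k+1/n\le2^{-x}$. Proposition 1 shows that $|S_k(\ell^2\epsilon)|$, summed over these other indices, is at least $\{1-o(1)\}r(J-x)$. Integrating over $x$ and letting $\eta\to0$, we find that the first terms inside the braces in (19) sum to at least
$$
\{1-o(1)\}\,\tfrac12rJ^2\log2 .
$$

For $2\log\ell\le u\le(1-\eta)\ell/2$, proposition 1 gives
$$
\sum_{k\notin\mathcal E}|S_k(e^u\epsilon)|\ge\{1-o(1)\}\,rJ(1-2u/\ell).
$$
The second terms therefore sum to at least $\{1-o(1)\}rJ\ell/4$. As $\ell=bJ\log2$, inequality (17) becomes
$$
\int_1^nR(\gamma)\,\mathrm d\gamma\ge\{1-o(1)\}\,\mu r\,\frac{b+2}2\,J^2\log2. \tag{20}
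$$
Since $\int_1^nR^*=\frac12\mu rbJ^2\log2$, this is the bound stated. $\square$

### A.5. Proof of theorem 2, part (b)

For the rule (6), write $\mathcal R(x)=E\{d(x+z)-x\}^2$ and $\lambda=\log(1/\pi)$.

*Lemma 2.* Fix $\pi_0<1$ and $0<\eta\le1$. There are constants $C$, $C_\eta$ and $v_\eta\ge1$ such that, for all $\pi\le\pi_0$ and $v>0$,

(a) $\mathcal R(0)\le C\pi(1+\lambda)^{1/2}\min(v^2,v^{-1/3})$,

(b) $\mathcal R(x)\le(1+\eta)x^2+C_\eta\min(v^2,1)$ for all $x$, and

(c) $\mathcal R(x)\le1+\eta+C_\eta x^2/v^2$ if $v\ge v_\eta$ and $x^2\ge(1+\eta)(2\lambda+\log v)$.

*Proof.* Put $A=2\log\{(1-\pi)/\pi\}+\log(1+v)$. If $y^2\le A$ then $\omega\ge1$ and $d(y)=0$. Hence
$$
\mathcal R(0)\le\bar v^2E\{z^2\mathbf 1(z^2>A)\}\le C\bar v^2(1+A_+)^{1/2}e^{-A/2},
$$
which gives (a).

Since $d(y)$ lies between 0 and $\bar vy$, we have $|d(x+z)-x|\le|x|+\bar v|z|$. This gives (b).

For (c), take $x>0$. On the event $|z|\le\eta x/10$, and for large $v$,
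$$
\bar v(x+z)^2\ge(1+\eta/2)(2\lambda+\log v),
$$
so $\omega\le2v^{-\eta/4}$. On this event the error is at most $|z|+x/v+o(1)$ as $v\to\infty$. Off the event, the error is at most $(1+10/\eta)|z|$ and $|z|>\eta(\log v)^{1/2}/10$. That contribution to the risk tends to 0 uniformly as $v\to\infty$. $\square$

The scaling coefficients contribute $O(\ell)$ to the accumulated risk. So do the finitely many levels with $\pi_j=1$, where $d(y)=\bar vy$. Lemma 2 applies to all other levels with a common $\pi_0$. A coefficient $w$ at such a level $j$ contributes
$$
\int_1^n\mathcal R(\gamma^{1/2}w)\,\frac{\mathrm d\gamma}\gamma,\qquad\text{with } v=\gamma\tau_j^2. \tag{21}
$$

By part (a) of the lemma, the zero coefficients at level $j$ contribute at most $C(1+j)^{1/2}\min(1,n\tau_j^2)$. The sum over $j$ is $O(J^{3/2})$. By part (b) and (3), the non-zero coefficients at levels $j>J$ contribute $O(1)$ in expectation.

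Now let $w\ne0$ and $j\le J$. Put $\lambda_j=\log(1/\pi_j)$, $\chi=\log^+(\tau_j^2/w^2)$ and
$$
x_*^2=(1+2\eta)(2\lambda_j+\chi)+C_\eta,\qquad
\gamma_*=\max(x_*^2/w^2,\ v_\eta/\tau_j^2).
$$
For $x^2=\gamma w^2$ we have $\log v\le\log x^2+\chi$. So, if $C_\eta$ is sufficiently large, part (c) of the lemma applies whenever $\gamma\ge\gamma_*$. That range contributes to (21) at most
$$
(1+\eta)\log^+(n\tau_j^2)+C_\eta w^2/\tau_j^2 .
$$
By part (b), the range $\gamma<\gamma_*$ contributes at most
$$
(1+\eta)\gamma_*w^2+C_\eta\{1+\log(\gamma_*\tau_j^2)\}.
$$
Here $\gamma_*w^2\le x_*^2+v_\eta w^2/\tau_j^2$ and $\log(\gamma_*\tau_j^2)\le\log x_*^2+\chi+C_\eta$. Thus (21) is at most
$$
(1+C\eta)\{2\lambda_j+\log^+(n\tau_j^2)\}+C_\eta(1+\chi+w^2/\tau_j^2).
$$

Each level has at most $\mu r$ non-zero coefficients on average. By (3) and (4), the sum of $1+\chi+w^2/\tau_j^2$ over them has bounded expectation. Finally,
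$$
\sum_{j\le J}\{2\lambda_j+\log^+(n\tau_j^2)\}=\frac{b+2}2J^2\log2+O(J).
$$
Letting $n\to\infty$ and then $\eta\to0$ gives an upper bound that matches (20). $\square$

### A.6. Proof of theorem 3

A keep-or-kill estimator has loss at least $\min(\theta_k^2,z_k^2/n)$ in co-ordinate $k$. The lower bound therefore follows from (15).

For the descendant rule, let $\Omega$ be the event that $|z_k|\le4\ell^{1/2}$ for all coefficients at levels $j\le J_1$. There are at most $2rn$ of these, so $P(\Omega^{\mathrm c})\le Cn^{-7}$. The loss never exceeds $\|g\|^2+n^{-1}\sum z_k^2$, where the sum is over these and the scaling coefficients. Since $\Omega$ is independent of $g$, the Cauchy–Schwarz inequality shows that $\Omega^{\mathrm c}$ contributes $O(n^{-3})$ to the risk.

*Kept coefficients.* On $\Omega$, a large coefficient belongs to an interval that contains a knot. The kept coefficients therefore lie in a set determined by $g$ alone, of expected size at most
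$$
r+\mu r(J+1)+C2^{J_1-J_0}=\mu rJ+O(\ell^{3/4}).
$$
They contribute at most $\{1+o(1)\}R^*(n)$.

*Killed coefficients.* By (3), the levels $j>J_1$ contribute $O(\ell^{1/2}/n)$. On $\Omega$, a coefficient at a level $j\le J_1$ that is not large satisfies $|w|\le12(\ell/n)^{1/2}$. By (4), the expected number of non-zero coefficients killed on $\Omega$ at levels $j\le J_0$ is at most
$$
C\sum_{j\le J_0}(\ell\,2^{bj}/n)^{a/2}\le C\ell^{-a/8}.
$$
A non-zero coefficient at a level $J_0<j\le J_1$ is killed only if the interval of level $J_0$ above it, which contains a knot, has no large coefficient. By (4) again, the expected number of these is at most $C(J_1-J_0)\ell^{-a/8}$.

Both numbers tend to 0, since $J_1-J_0=O(\log\ell)$. Each such coefficient costs at most $144\ell/n$. The killed coefficients therefore contribute $o(\ell/n)$, which completes the proof. $\square$
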